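\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\ind}{\mathbf 1}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\hS}{\widehat S_n}
\newcommand{\hH}{\widehat H_n}
\newcommand{\hG}{\widehat G_n}
\newcommand{\hQ}{\widehat Q_n}
\newcommand{\hC}{\widehat C_{\mathrm{diag}}}
\newcommand{\Rb}{\widehat R_{\mathrm{base}}}
\newcommand{\Rc}{\widehat R_{\mathrm{corr}}}

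\begin{document}

\title{Adding One Subject -- A Short Proof of the Variance Formula for Greenwood's Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rodenkirchen constructed a count-based estimator of the variance of Greenwood's
variance estimator and showed that, after scaling by $n^3$, it converges to the
variance in the corresponding central limit theorem. We give a short,
self-contained proof of this result, the central limit theorem included. We
work with risk-set sums whose weights are reciprocal rising factorials. Adding
one subject changes such a sum by the subject's own term and a multiple of the
next sum in the family. By the Efron--Stein inequality, the law of large
numbers for these sums then yields their asymptotic linearity. The expansion
holds in $L^2$, so convergence of the actual sampling variance needs no
separate proof. The estimator converges almost surely, and the original
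condition that the limiting Greenwood component be positive is not needed.
\end{abstract}

\section{Introduction}

A survival probability estimated by the method of \citet{KM} is usually
reported with a standard error from the formula of \citet{Gre}. That standard
error is itself random, and its precision can be measured by the variance of
Greenwood's estimator. The large-sample theory of the Kaplan--Meier estimator
is classical; see \citet{BC}, \citet{Gill} and, for its influence function,
\citet{Reid}. The fluctuations of Greenwood's estimator were worked out only
recently.

\citet[Theorem~6.2]{Rod24} gives an explicit estimator $\Rc(t)$ of this
variance and proves that $n^3\Rc(t)$ converges in probability to the limiting
variance $v_G(t)$ of the scaled Greenwood error. That proof, the only one we
know, rests on a companion paper \citep{Rod26}. There the risk-set sum in
Greenwood's formula is Taylor-expanded in the empirical at-risk process. The
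remainder is bounded by Donsker's theorem, an empirical cross term is handled
by a separate second-moment lemma, and the result is combined with the
counting-process representation of the Kaplan--Meier estimator. The limit of
the double sum in $\Rc(t)$ is then found by weak convergence of random product
measures. A further argument, based on the Dvoretzky--Kiefer--Wolfowitz
inequality, relates $v_G(t)$ to the actual sampling variance.

The present article obtains all of these conclusions from one law of large
numbers and one exact recursion. The weights $w_k(r)=1/\{r(r+1)\cdots(r+k-1)\}$
satisfy $w_k(r+1)-w_k(r)=-k\,w_{k+1}(r)$. A new subject enlarges each earlier
risk set by one, so its effect on the $k$th risk-set sum is expressed by the
$(k+1)$st. \emph{Consistency} of the latter therefore gives \emph{asymptotic
linearity} of the former. There is no expansion in the at-risk process and no
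cross term, and no limit theorem for the Kaplan--Meier estimator is assumed.
The same law of large numbers gives the limit of $\Rc(t)$, because the summands
of its double sum factorize.

The estimator, its limit and the influence function of the Greenwood sum are
due to \citet{Rod24,Rod26}. The general tools are also known. Linearizing a
rank statistic by a variance inequality is the method of \citet{Haj}, and the
inequality used here is that of \citet{ES}; see \citet{Su} for a recent
discussion of its use in transferring central limit theorems. Convergence of
add-one differences is a familiar route to normality in geometric probability
\citep{PY}. Closed formulas for inverse binomial moments are classical
\citep{CS}. Our contribution is to notice that factorial weights make both the
add-one difference and the mean of a risk-set sum explicit, and to build the
proof on this.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:main} states
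the theorem. Section~\ref{sec:framework} introduces the recursion, and
Section~\ref{sec:proof} derives the theorem from it. A brief discussion follows
in Section~\ref{sec:discussion}. The law of large numbers and the binomial
calculation are proved in the Appendix.

\section{Setup, Notation, and Assumptions}
\label{sec:setup}

\subsection{Observed data and regularity assumptions}

Subject $i$ has an event time $T_i\ge0$ and a censoring time
$C_i\in[0,\infty]$. We observe $Z_i=(X_i,\Delta_i)$, where $X_i=T_i\wedge C_i$
and $\Delta_i=\ind\{T_i\le C_i\}$. The index is dropped for a generic subject.
Put
\[
S(u)=P(T>u),\qquad y(u)=P(X\ge u),\qquad Y_n(u)=\sum_{i=1}^n\ind\{X_i\ge u\}.
\]
For a finite horizon $\tau$, we make the assumptions of \citet{Rod24}.
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em,itemsep=0pt]
\item The pairs $(T_i,C_i)$, $i\ge1$, are i.i.d., with $T$ independent of $C$.
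\item $y(\tau)>0$.
\item On $[0,\tau]$, the law of $T$ is absolutely continuous with integrable
hazard $\lambda$.
\item Almost surely, no two observed failures coincide.
\end{enumerate}
The law of $C$ may have atoms. Fix $t\le\tau$, and write $U_i=X_i\wedge t$ and
$\delta_i=\Delta_i\ind\{X_i\le t\}$. Outside integrals, an omitted time
argument is $t$. We write $o_{L^2}(1)$ for a sequence tending to zero in $L^2$.

\subsection{Population quantities}

For $k\ge1$ and $u\le t$, define the continuous nondecreasing functions
\[
a_k(u)=\int_0^u\frac{\lambda(s)}{y(s)^{k-1}}\,ds,
\qquad
(\Lambda,h,J,L):=(a_1,a_2,a_3,a_4).
\]
Thus $S=e^{-\Lambda}$. An observed failure has subdensity
$\lambda(u)S(u)P(C\ge u)=\lambda(u)y(u)$, and $P(U\ge u)=y(u)$ on $[0,t]$.
Hence, for bounded measurable $f$,
\begin{equation}
\label{eq:mean}
E\{\delta f(U)\,y(U)^{-k}\}=\int_0^t f\,da_k=E\int_0^U f\,da_{k+1},
\end{equation}
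where the second equality is Fubini's theorem.

\subsection{Kaplan--Meier and Greenwood quantities}

Let $t_1<t_2<\cdots$ be the observed failure times in $[0,t]$ among the first
$n$ subjects. There are at most $n$ of them, and the risk-set sizes
$n_j=Y_n(t_j)$ are distinct positive integers. With $D_j=1/\{n_j(n_j-1)\}$, the
Kaplan--Meier estimator, the Greenwood component and Greenwood's estimator are
\[
\hS=\prod_j\Bigl(1-\frac1{n_j}\Bigr),\qquad
\hH=\sum_jD_j,\qquad
\hG=\hS^2\hH.
\]
The variance formula also involves
\begin{gather*}
\hQ=\sum_j\frac1{n_j(n_j-1)^2},\qquad
\hC=\sum_j\frac1{n_j(n_j-1)^3},\qquad
\Rb=\hS^4\bigl(4\hH^3+\hC\bigr),\\
\widehat\Gamma_A=-\frac{4\hQ}{\hH}-2\hH,\qquad
\widehat\Gamma_B=2\sum_{i<j}
\frac{2nn_i-n_i^2-n+n_i}{(n-1)\,n_i^2(n_i-1)^2\,n_j(n_j-1)}.
\end{gather*}
As in \citet{Rod24}, all of these except $\hS$ are defined to be zero if $n=1$
or some $n_j=1$, and $\widehat\Gamma_A=0$ whenever $\hH=0$.

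\section{Corrected Variance Formula for Greenwood's Estimator}
\label{sec:main}

The corrected estimator is
$\Rc=\Rb+\hS^4\hH^2\widehat\Gamma_A+\hS^4\widehat\Gamma_B$. Since
$\hH^2\widehat\Gamma_A=-4\hH\hQ-2\hH^3$ on every sample, this is the same as
\begin{equation}
\label{eq:R}
\boxed{\;\Rc=\hS^4\bigl(2\hH^3+\hC-4\hH\hQ+\widehat\Gamma_B\bigr).\;}
\end{equation}

\begin{theorem}[Validity of the corrected formula]
\label{thm:main}
Assume \textup{(A1)--(A4)}, fix $t\le\tau$, and put
\[
v_H=L+4\int_0^tJ\,dh-h^2,\qquad v_G=S^4\bigl(v_H+2h^3-4hJ\bigr).
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item With convergence of the first two moments,
\[
\sqrt n\,(n\hH-h)\xrightarrow{d}N(0,v_H),\qquad
\sqrt n\,(n\hG-S^2h)\xrightarrow{d}N(0,v_G).
\]
In particular, $n^3\Var(\hG)\to v_G$.
\item $n^3\Rc\as v_G$ and $n^3\Rb\as S^4(4h^3+L)$.
\end{enumerate}
\end{theorem}

Here $N(0,0)$ is the point mass at zero. Part (i) identifies $v_H$ and $v_G$
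with the limiting variances denoted by the same symbols in \citet{Rod24}. The
theorem thus contains Theorems~3.1 and~6.2 of that paper, which assume $h>0$
and assert convergence in probability.

\section{Add-One Framework}
\label{sec:framework}

\subsection{A criterion for asymptotic linearity}

The following is a form of the Efron--Stein inequality. We include the usual
proof \citep[cf.][Section~3.1]{BLM}.

\begin{lemma}[Add-one criterion]
\label{lem:ES}
Let $\Theta_n$ be a symmetric function of $Z_1,\dots,Z_n$, let $\Theta_n'$ be a
function of $Z_1,\dots,Z_{n-1}$, and let these and $\psi(Z)$ be square
integrable. If $\varepsilon_n:=\|\Theta_n-\Theta_n'-\psi(Z_n)\|_2\to0$, then
\[
\frac{\Theta_n-E\Theta_n}{\sqrt n}
=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(Z_i)-E\psi(Z)\}+o_{L^2}(1).
\]
\end{lemma}

\begin{proof}
Put $F=\Theta_n-\sum_{i\le n}\psi(Z_i)$ and
$F_n=\Theta_n'-\sum_{i<n}\psi(Z_i)$. Interchanging $Z_i$ and $Z_n$ in $F_n$
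gives a variable $F_i$ that does not involve $Z_i$ and satisfies
$\|F-F_i\|_2=\varepsilon_n$. The operators
$\Pi_i=E(\,\cdot\mid Z_1,\dots,Z_i)-E(\,\cdot\mid Z_1,\dots,Z_{i-1})$ are
mutually orthogonal projections in $L^2$, and $\Pi_iF_i=0$ by independence.
Therefore $\Var F=\sum_i\|\Pi_i(F-F_i)\|_2^2\le n\varepsilon_n^2=o(n)$.
\end{proof}

\subsection{Factorial risk-set sums}

For integers $k,r\ge1$ and $u\le t$, define
\[
w_k(r)=\frac1{r(r+1)\cdots(r+k-1)},\qquad
A_{k,n}(u)=\sum_{j:t_j\le u}w_k(n_j).
\]
These sums are defined on every sample, and $A_{1,n}$ is the Nelson--Aalen
estimator. Now add subject $n$ to the first $n-1$ subjects. The risk set grows
by one at each of their failure times in $[0,U_n]$ and is unchanged at the
others in $[0,t]$. If $\delta_n=1$, there is also one new term. Since
$w_k(r+1)-w_k(r)=-k\,w_{k+1}(r)$,
\begin{equation}
\label{eq:recursion}
\boxed{\;A_{k,n}(t)-A_{k,n-1}(t)
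=\delta_n\,w_k\bigl(Y_n(U_n)\bigr)-k\,A_{k+1,n-1}(U_n).\;}
\end{equation}

\section{Derivation of the Variance Formula}
\label{sec:proof}

Subsections~\ref{sub:linear}--\ref{sub:variance} prove part (i) of
Theorem~\ref{thm:main}, and Subsection~\ref{sub:estimator} proves part (ii). We
use the two lemmas of the Appendix: Lemma~\ref{lem:LLN} gives the uniform
almost sure limits of risk-set sums, and Lemma~\ref{lem:moments} gives their
means and bounds their fourth moments.

\subsection{Asymptotic linearity of the factorial sums}
\label{sub:linear}

The influence functions can be read off from \eqref{eq:recursion}. Put
\[
\psi_k(Z)=\delta\,y(U)^{-k}-k\,a_{k+1}(U),\qquad
\xi_{k,n}=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_k(Z_i)-E\psi_k(Z)\}.
\]
Each $\psi_k$ is bounded, so each sequence $(\xi_{k,n})_n$ is bounded in $L^4$.

\begin{proposition}[Linearization]
\label{prop:linear}
For every $k\ge1$, $\sqrt n\,(n^{k-1}A_{k,n}-a_k)=\xi_{k,n}+o_{L^2}(1)$.
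\end{proposition}

\begin{proof}
Take $\Theta_n=n^kA_{k,n}$ and $\Theta_n'=n^kA_{k,n-1}$. By
\eqref{eq:recursion}, $\Theta_n-\Theta_n'-\psi_k(Z_n)$ equals
\[
\delta_n\bigl\{n^kw_k\bigl(Y_n(U_n)\bigr)-y(U_n)^{-k}\bigr\}
-k\bigl\{n^kA_{k+1,n-1}(U_n)-a_{k+1}(U_n)\bigr\}.
\]
Both terms tend to zero almost surely by Lemma~\ref{lem:LLN}. Both are bounded
in $L^4$ by Lemma~\ref{lem:moments}, since
$0\le A_{k+1,n-1}(U_n)\le A_{k+1,n-1}(t)$. Hence they tend to zero in $L^2$,
and Lemma~\ref{lem:ES} applies. Finally, $E\Theta_n=na_k+O(1)$ by
Lemma~\ref{lem:moments}.
\end{proof}

\subsection{Passage to Greenwood's estimator}

We have the pathwise bounds
\begin{equation}
\label{eq:compare}
|\hS-e^{-A_{1,n}}|\le A_{2,n},\qquad |\hH-A_{2,n}|\le8A_{3,n}.
\end{equation}
For the first, compare the two products factor by factor: all factors lie in
$[0,1]$, and $0\le e^{-1/r}-(1-1/r)\le1/(2r^2)\le w_2(r)$. If all $n_j\ge2$,
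the second follows from
\[
0\le\frac1{r(r-1)}-w_2(r)=\frac{2(r+2)}{r-1}\,w_3(r)\le8w_3(r),\qquad r\ge2.
\]
If some $n_j=1$, then $\hH=0$ and
$A_{2,n}\le\sum_{r\ge1}w_2(r)=1=6w_3(1)\le6A_{3,n}$.

By \eqref{eq:compare} and Lemma~\ref{lem:LLN}, $\hS\as e^{-\Lambda}=S$. By the
mean value theorem, $e^{-A_{1,n}}-S=-\sigma_n(A_{1,n}-\Lambda)$ with
$0\le\sigma_n\le1$ and $\sigma_n\as S$. Both $A_{2,n}$ and $nA_{3,n}$ are
$O(1/n)$ in $L^2$ by Lemma~\ref{lem:moments}, so \eqref{eq:compare} and
Proposition~\ref{prop:linear} give
\begin{equation}
\label{eq:SH}
\sqrt n\,(\hS-S)=-\sigma_n\xi_{1,n}+o_{L^2}(1),\qquad
\sqrt n\,(n\hH-h)=\xi_{2,n}+o_{L^2}(1).
\end{equation}
Since $n\hG-S^2h=\hS^2(n\hH-h)+h(\hS+S)(\hS-S)$, it follows that
\begin{equation}
\label{eq:G}
\begin{aligned}
\sqrt n\,(n\hG-S^2h)
&=\hS^2\,\xi_{2,n}-h(\hS+S)\sigma_n\,\xi_{1,n}+o_{L^2}(1)\\
&=S^2(\xi_{2,n}-2h\,\xi_{1,n})+o_{L^2}(1).
\end{aligned}
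\end{equation}
The last step is the Cauchy--Schwarz inequality: the coefficients are bounded
and converge almost surely, hence in $L^4$, and the $\xi_{k,n}$ are bounded in
$L^4$.

\subsection{The limiting variances}
\label{sub:variance}

Write $I_{kl}=\int_0^ta_{l+1}\,da_k$. Multiply out $\psi_k\psi_l$ and apply
\eqref{eq:mean} to each term, using
$a_{k+1}(U)a_{l+1}(U)=\int_0^Ua_{l+1}\,da_{k+1}+\int_0^Ua_{k+1}\,da_{l+1}$ for
the last one. This gives
\[
E\psi_k=(1-k)a_k,\qquad
E\psi_k\psi_l=a_{k+l}-lI_{kl}-kI_{lk}+kl(I_{kl}+I_{lk}).
\]
As $I_{21}=h^2/2$ and $I_{22}=\int_0^tJ\,dh$, we obtain
\[
\Var\psi_1=h,\qquad \Cov(\psi_1,\psi_2)=J+h^2/2,\qquad \Var\psi_2=v_H,
\]
and therefore
\[
\Var\{S^2(\psi_2-2h\psi_1)\}=S^4\{v_H-4h(J+h^2/2)+4h^3\}=v_G.
\]
The central limit theorem for bounded i.i.d.\ variables, applied in
\eqref{eq:SH} and \eqref{eq:G}, gives the two normal limits. The first two
moments converge because the remainders vanish in $L^2$. This proves part (i).

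\subsection{The limit of the corrected estimator}
\label{sub:estimator}

All limits in this subsection are almost sure. Since $Y_n(t)\to\infty$,
eventually every $n_j\ge2$, and Lemma~\ref{lem:LLN} gives
\[
n\hH\to h,\qquad n^2\hQ\to J,\qquad n^3\hC\to L.
\]
Together with $\hS\to S$, this proves the assertion about $\Rb$. The numerator
in $\widehat\Gamma_B$ equals $n(2n_i-1)-n_i(n_i-1)$, so
\[
n^3\widehat\Gamma_B=\frac2{n-1}\sum_jb_n(t_j)\,n^2D_j,\qquad
b_n(u):=n^2\sum_{i:t_i<u}(2n_i-1)D_i^2-n\sum_{i:t_i<u}D_i.
\]
By Lemma~\ref{lem:LLN} with $(k,c)=(3,2)$ and $(2,1)$, we have $b_n\to2J-h$
uniformly on $[0,t]$ and $n^2D_j-y(t_j)^{-2}\to0$ uniformly in $j$. There are
at most $n$ terms, so the strong law and \eqref{eq:mean} yield
\[
n^3\widehat\Gamma_B
=\frac2n\sum_{i=1}^n\delta_i\,\frac{2J(U_i)-h(U_i)}{y(U_i)^2}+o(1)
\longrightarrow2\int_0^t(2J-h)\,dh=v_H-L.
\]
Substituting in \eqref{eq:R} gives $n^3\Rc\to S^4(2h^3-4hJ+v_H)=v_G$. The proof
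of Theorem~\ref{thm:main} is complete.\qed

\begin{remark}[Uncensored data]
Without censoring, $y=S$ on $[0,t]$ and $k\,a_{k+1}(u)=S(u)^{-k}-1$, so
$\psi_k=1-S^{-k}\ind\{T>t\}$. Up to an additive constant,
$S^2(\psi_2-2h\psi_1)$ is then $(1-2S)\ind\{T>t\}$, and
$v_G=(1-2S)^2S(1-S)$. This is the value that \citet{Rod24} obtains directly
from $n\hG=\hS(1-\hS)$.
\end{remark}

\begin{corollary}[Actual sampling variance and eventual positivity]
Under \textup{(A1)--(A4)}, $n^3\{\Rc-\Var(\hG)\}\as0$. If $v_G>0$, then
$\Rc/\Var(\hG)\as1$, and almost surely $\Rc>0$ for all large $n$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $n^3\Rc$ and $n^3\Var(\hG)$ have the same limit
$v_G$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The earlier proof treats the fluctuations of Greenwood's estimator, the
convergence of its moments and the consistency of $\Rc$ by three different
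methods. Here all three rest on Lemma~\ref{lem:LLN}, which involves no rate of
convergence. The recursion \eqref{eq:recursion} reduces the fluctuations to
that lemma. The binomial formula \eqref{eq:binomial} supplies the centering and
the integrability, so that samples with small risk sets need no truncation.
The fourth-moment bound for the scaled Greenwood error in
\citet[Proposition~6.5]{Rod24}, which serves there to obtain moment
convergence, is neither needed nor reproved.

Like the original result, the theorem concerns a fixed time and untied
failures. Tied failures would require weights that also depend on the number of
failures at each time, and we do not treat them.

\section{Appendix}

Both lemmas assume (A1)--(A4) and use only the definitions and
\eqref{eq:mean}. Put $p=y(t)>0$.

\begin{lemma}[Strong law for risk-set sums]
\label{lem:LLN}
Let $k\ge1$ and suppose that $r^kg(r)\to c\in\mathbb R$ as $r\to\infty$. Almost
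surely, uniformly in $u\in[0,t]$,
\[
n^kg\bigl(Y_n(u)\bigr)\to c\,y(u)^{-k},\qquad
n^{k-1}\sum_{j:t_j\le u}g(n_j)\to c\,a_k(u).
\]
The same holds with $t_j<u$ in place of $t_j\le u$.
\end{lemma}

\begin{proof}
By the Glivenko--Cantelli theorem for the $U_i$, $Y_n/n\to y\ge p$ uniformly on
$[0,t]$, which gives the first limit. As there are at most $n$ failures, the
second expression differs by a uniform $o(1)$ from $c$ times
\[
\frac1n\sum_{i=1}^n\delta_i\,\ind\{U_i\le u\}\,y(U_i)^{-k}.
\]
By the strong law and \eqref{eq:mean}, this average tends to $a_k(u)$ at all
rational $u$ and at $t$. It is monotone in $u$ and $a_k$ is continuous, so the
convergence is uniform. Taking left limits gives the last assertion.
\end{proof}

\begin{lemma}[Moments of the factorial sums]
\label{lem:moments}
For each $k\ge1$, the sequences $V_n=\delta_nn^kw_k\bigl(Y_n(U_n)\bigr)$ and
$n^{k-1}A_{k,n}$ are bounded in $L^4$ and have mean $a_k+O(1/n)$.
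\end{lemma}

\begin{proof}
The variable $n^{k-1}A_{k,n}$ is an average of $n$ variables distributed as
$V_n$, so it suffices to treat $V_n$. Given $Z_n$, the count $Y_n(U_n)-1$ is
$\Bin(n-1,q)$ with $q=y(U_n)\ge p$. Multiply the identity
$w_k(m+1)\binom{n-1}{m}=w_k(n)\binom{n+k-1}{m+k}$ by $q^m(1-q)^{n-1-m}$ and sum
over $0\le m\le n-1$ to obtain
\begin{equation}
\label{eq:binomial}
E\bigl\{w_k\bigl(Y_n(U_n)\bigr)\mid Z_n\bigr\}
=w_k(n)\,q^{-k}\,P\{\Bin(n+k-1,q)\ge k\}.
\end{equation}
The probability is at least $P\{\Bin(n,p)\ge k\}$, which is $1-O(1/n)$ by
Chebyshev's inequality. Also $n^kw_k(n)=1-O(1/n)$. Hence
$EV_n=E\{\delta\,y(U)^{-k}\}+O(1/n)=a_k+O(1/n)$. Finally,
$w_k(r)^4\le r^{-4k}\le(4k)!\,w_{4k}(r)$, so \eqref{eq:binomial} with $4k$ in
place of $k$ gives $EV_n^4\le(4k)!\,p^{-4k}$.
\end{proof}

\end{document}
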